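# Efficiency and Coverage of Bayes Procedures, Averaged over the Sample Size, under Dimensionality Restrictions

Claude

*Autonomous unpublished manuscript*

Let the observations be independent and identically distributed, with a parameter set that is compact and of finite metric dimension for the Hellinger distance $h$. Le Cam showed that such a restriction yields the rate $n^{-1/2}$. We show that it also yields exact comparisons of risks and correct coverage, with no regularity of the likelihood, when performance is averaged with weights $1/n$ over the sample sizes $N\le n\le K_NN$. The factor $K_N$ may tend to infinity arbitrarily slowly.

Given $K_N$ and countably many competing procedures, with bounded losses that are Lipschitz for $n^{1/2}h$, there is one prior, the same for all $n$, whose Bayes procedures do asymptotically at least as well as each competitor, uniformly over all parameter points. These procedures are randomized and minimize the posterior risk to within $2^{-n}$. For countably many prescribed Lipschitz functions, the same prior gives credible bounds their nominal coverage at all levels and all points, up to an arbitrarily small margin on the scale $n^{-1/2}$. Both statements can fail for every prior if $K_N$ is bounded. For a constant factor $K$, the excess risk can be made of order $(\log K)^{-1/2}$ and in general no smaller. With longer averages, there are related results for prescribed priors and for infinite-dimensional families.

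*Key words and phrases.* Bayes estimates, complete class, credible sets, maximum probability estimates, metric dimension, superefficiency.

## 1. Introduction

Suppose that $X_1,X_2,\dots$ are independent with common distribution $p_\theta$, $\theta\in\Theta$, on a measurable space $(\mathscr X,\mathscr A)$. Give $\Theta$ the Hellinger distance
$$h^2(s,t)=\tfrac12\int\big(\sqrt{dp_s}-\sqrt{dp_t}\big)^2 .$$

In a smooth parametric family, Bayes procedures have three well known virtues. They converge at the best rate. Their limiting risk cannot be improved outside a null set. At interior points, their credible intervals are asymptotically confidence intervals. Le Cam [14] showed that the first virtue does not depend on smoothness: a bound on the metric dimension of $(\Theta,h)$, with a doubling condition on the prior, makes the posterior concentrate at the rate $n^{-1/2}$.

The other two virtues concern exact constants. They are usually derived from a limit of the local likelihood ratios [9, 10, 13], and a dimensionality restriction supplies no such limit. They also fail at particular points in the simplest examples. Take a normal mean in $[0,1]$ and the uniform prior. At $\theta=0$ the equal-tailed credible interval always misses, by an amount of order $n^{-1/2}$. At any chosen point, Hodges' estimate improves on the Bayes estimate. In a general family there is no evident way to list such points or to repair them one at a time.

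This paper shows that the dimensionality restriction is enough to repair all of them at once. Assume that $\Theta$ is compact and finite dimensional, and average risks and coverage probabilities with weights $1/n$ over $N\le n\le K_NN$, where $K_N\to\infty$. Prescribe countably many procedures, with bounded losses, and countably many real functions of the parameter. Losses and functions may depend on $n$ and are to be Lipschitz for $n^{1/2}h$. Then there is a single prior with the following properties, uniformly in $\theta$.

(a) The averaged risk of its Bayes procedures, randomized and optimal to within $2^{-n}$, exceeds that of each prescribed procedure by at most $o(1)$.

(b) For each prescribed function and every $\gamma$, the posterior $\gamma$-quantile is, up to an arbitrarily small margin, a confidence bound whose averaged level tends to $\gamma$.

This is Theorem 2. Statement (a) is an asymptotic complete class theorem in which the prior does not change with $n$. Statement (b) gives, after averaging, the practical conclusion of the Bernstein–von Mises theorem for families that need not have any limit experiment.

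Section 2 shows that the condition $K_N\to\infty$ cannot be weakened. Section 3 contains three lemmas. The prior is constructed in Section 4, and Theorem 2 is deduced in Section 5. Section 6 uses averages over $1\le n\le N$ to treat prescribed priors, compact families of infinite dimension with a polynomial rate of estimation, and maximum probability estimates. For priors that give balls of radius $r$ mass of order $r^D$, it also shows that superefficiency by a fixed amount, in this averaged sense, is confined to a set of Hausdorff dimension less than $D$.

Several earlier results are close to these. Wald's complete class theory [21] deals with one sample size at a time. So does the fixed point construction of Müller and Norets [17], which produces a prior with correct coverage at a given level. Weiss and Wolfowitz [22] obtain efficiency in irregular problems under convergence assumptions on their estimates and on the competitors. Strasser [19] compares risks integrated over the parameter. Summation over sample sizes is standard for Kullback–Leibler loss. For that loss, Barron and Hengartner [1] treat superefficiency, and Ryabko [18] matches any predictor by a Bayes predictor up to a cumulative excess $O(\log n)$, which in finite dimension is the order of the entire loss. For recent work on the attainability of the rate itself, see [5].

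Two of the ideas used here are borrowed. That a Bayesian expects to be calibrated is Dawid's martingale observation [6]. That a fixed point can turn an "almost everywhere" statement into an "everywhere" statement is Levin's [15]; it also underlies deterministic calibration [11, 20]. Used directly, they give Theorem 3, which involves long averages. The new step is the construction in Section 4. It poses a separate fixed point problem in every ball at every scale, and uses the dimensionality restriction to keep these problems from interfering with one another.

## 2. Averaging over the sample size

The assumptions are as follows.

(A1) The map $\theta\mapsto p_\theta$ is one to one, and $(\Theta,h)$ is compact.

(A2) There are numbers $A$ and $D$ such that, for $0<\varepsilon\le r$, every ball of radius $r$ can be covered by at most $A(r/\varepsilon)^D$ balls of radius $\varepsilon$.

Balls $B(t,r)$ are closed. We write $X^n=(X_1,\dots,X_n)$ and, unless stated otherwise, $d_n=n^{1/2}h$. Let $\mathscr M$ be the space of probability measures on $\Theta$ with the weak topology. The posterior distribution given $X^n$ is $\Pi_n$.

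For a sequence $K_N\ge1$, put
$$\operatorname{Av}_N u_n=\Big(\sum_{N\le n\le K_NN}\frac{u_n}{n}\Big)\Big/\Big(\sum_{N\le n\le K_NN}\frac1n\Big).$$
The denominator is at least $\log K_N$.

**Definition.** A *loss* is a sequence of functions $W_n(\theta,a)$ with values in $[0,1]$, where $a$ ranges over a set of actions, such that for some $\lambda$
$$|W_n(s,a)-W_n(t,a)|\le\lambda\, d_n(s,t)\qquad\text{for all } n,a,s,t .$$
If $T_n$ is a procedure based on $X^n$, then $W_n(\theta,T_n)$ denotes its loss, integrated over any randomization. It is assumed measurable in $X^n$.

**Definition.** A *root* is a sequence of real functions $\psi_n(x,\theta,\Pi)$, measurable in $x\in\mathscr X^n$ and continuous in $\Pi\in\mathscr M$, such that for some $\lambda$
$$\min\{1,|\psi_n(x,s,\Pi)-\psi_n(x,t,\Pi)|\}\le\lambda\, d_n(s,t)\qquad\text{for all } n,x,\Pi,s,t .$$
Its quantiles are $q_n(\gamma)=\inf\{y:\Pi\{t:\psi_n(x,t,\Pi)\le y\}\ge\gamma\}$.

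In probability statements under $P_\theta$, both $\psi_n$ and $q_n$ are evaluated at $(X^n,\theta,\Pi_n)$. Thus $\{\psi_n\le q_n(\gamma)\}$ is the event that a credible set of level $\gamma$ covers $\theta$. The root $n^{1/2}f(\theta)$, with $f$ Lipschitz for $h$, gives credible bounds for $f(\theta)$. The root $n^{1/2}\|\sqrt{dp_\theta}-\int\sqrt{dp_t}\,\Pi(dt)\|$ gives credible balls about the posterior mean.

The following family shows how much averaging is needed. Let $\Theta=\{0,1\}^{\mathbb N}$. One observation consists of the first $J$ digits of $\theta$, where $P(J\ge j)=4^{-j}$ for $j\ge0$. If $s$ and $t$ first differ at the $j$th digit, then $h(s,t)=2^{-j}$. Hence (A1) and (A2) hold with $D=1$.

**Proposition 1.** *In this family there are a loss, two procedures $T^0,T^1$ and a number $c>0$ such that, for every procedure $T$ and every $N\ge4$,*
$$\max_{b=0,1}\ \sup_\theta\ \operatorname{Av}_N E_\theta\big[W_n(\theta,T_n)-W_n(\theta,T_n^b)\big]\ \ge\ c\,(1+\log K_N)^{-1/2}.$$

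**Proof.** We adapt the usual lower bound for prediction with two experts [4]. For $n\ge4$, put $j(n)=\lfloor\log_4n\rfloor$ and $W_n(\theta,a)=|\theta_{j(n)}-a|$, $a\in\{0,1\}$. For $n<4$, put $W_n=0$. This is a loss with $\lambda=1$. The digit $\theta_{j(n)}$ remains hidden with probability
$$e_n=(1-4^{-j(n)})^n\ge(3/4)^{16}.$$
Let $T_n^b$ announce this digit if it has been seen, and $b$ otherwise. Its averaged risk is $\sum_jc_j|\theta_j-b|$, where $c_j=\operatorname{Av}_N[e_n1\{j(n)=j\}]$.

Now draw the digits of $\theta$ by fair coin tossing. The averaged risk of any procedure has mean at least $\frac12\sum c_j$. The smaller of the averaged risks of $T^0$ and $T^1$ is
$$\tfrac12\sum c_j-\tfrac12\Big|\sum c_j(2\theta_j-1)\Big| .$$
By Khintchine's inequality, the absolute value has mean at least $(\frac12\sum c_j^2)^{1/2}$. At most $2+\log_4K_N$ of the $c_j$ are nonzero, and their sum is at least $(3/4)^{16}$. The Cauchy–Schwarz inequality finishes the proof. ∎

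**Proposition 2.** *In the same family, suppose that $K_N\le K$ for all $N$, and let $\gamma,\varepsilon\in(0,1)$. There is a finite set of roots such that, whatever the prior, one of them satisfies*
$$\liminf_N\ \inf_\theta\ \operatorname{Av}_NP_\theta\{\psi_n\le q_n(\gamma)+\tfrac12\}\le2\varepsilon .$$

**Proof.** Choose $l$ with $2^{-l}\le\varepsilon(1-\gamma)$, and choose infinitely many disjoint intervals $[N_i,KN_i]$. Let $j_i$ be the least $j$ with $KN_i4^{-j}\le\varepsilon$. For a binary word $v$ of length $l$ and $n\in[N_i,KN_i]$, let $\psi_n^v(\theta)$ be the indicator that $(\theta_{j_i},\dots,\theta_{j_i+l-1})=v$. For other $n$, let $\psi_n^v=0$. These are roots with $\lambda=2^l(K/\varepsilon)^{1/2}$.

Fix $i$, and take points $\theta^v$ that share their first $j_i-1$ digits and continue with $v$. Coverage of $\theta^v$ by the root $\psi^v$ requires $\Pi_n\{\psi_n^v=1\}>1-\gamma$. For a given sample this holds for at most $(1-\gamma)^{-1}$ words. The samples from the different $\theta^v$ can be coupled so that they all agree with probability at least $1-\varepsilon$. Hence the mean over $v$ of the averaged coverage is at most $2\varepsilon$. Some word therefore has averaged coverage at most $2\varepsilon$ for infinitely many $i$. ∎

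The same family shows that one cannot match all procedures simultaneously. The procedure that announces the digits of a fixed $\theta$ has risk zero at $\theta$, whereas the mean risk of any procedure under coin tossing stays away from zero.

## 3. The parameter compared with a draw from the posterior

From now on $C$ denotes numbers that depend only on the constants in the assumptions. An *$r$-net* is a maximal subset of $\Theta$ whose points are more than $r$ apart. It is finite, and the balls of radius $r$ about its points cover $\Theta$.

The first lemma is a standard form of the result of Le Cam [14] and Birgé [2]. We use the following fact about tests [3]. There is an absolute constant $c>0$ such that, for all $n$ and $s\ne t$, some test between $s$ and $t$ selects $t$ with probability at most $\exp\{-cnh^2(s,t)\}$ whenever $h(\theta,s)\le h(s,t)/4$, and likewise with $s$ and $t$ interchanged.

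**Lemma 1.** *Assume (A1) and (A2). For every $r$-net $V$ and every $s\in\Theta$,*
$$\sum_{t\in V}\exp\{-h(s,t)/2r\}\le C. \tag{1}$$
*Furthermore, there are estimates $\tilde\theta_n$ such that, for all $n$ and $\theta$,*
$$E_\theta\exp\{2n^{1/2}h(\tilde\theta_n,\theta)\}\le C. \tag{2}$$

**Proof.** A ball of radius $r/2$ contains at most one point of $V$. So $B(s,ur)$ contains at most $A(2u)^D$ points of $V$ when $u\ge1$. This gives (1).

Let $V$ be an $n^{-1/2}$-net and test all its pairs. Let $\Delta(s)$ be the largest distance from $s$ to a point that wins against $s$, or zero if there is none. Let $\tilde\theta_n$ minimize $\Delta$ over $V$. Take $s\in V$ within $n^{-1/2}$ of $\theta$. If $s\ne\tilde\theta_n$, one of the two wins against the other, so $h(\tilde\theta_n,s)\le\Delta(s)$. With $u_t=n^{1/2}h(s,t)$,
$$E_\theta\exp\{2n^{1/2}\Delta(s)\}\le e^8+\sum_{t\in V:\,u_t\ge4}\exp\{2u_t-cu_t^2\},$$
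and the right side is bounded by (1). ∎

The next two lemmas will also be needed under a weaker assumption.

(B) There are a continuous pseudometric $\rho$ on $\Theta$, numbers $\beta,b>0$ and estimates $\tilde\theta_n$ such that $E_\theta\rho^2(\tilde\theta_n,\theta)\le bn^{-2\beta}$ for all $n$ and $\theta$.

Under (B) we take $d_n=n^\beta\rho$ in all definitions. By Lemma 1, (A1) and (A2) imply (B) with $\rho=h$ and $\beta=\frac12$.

**Definition.** A *check* is a root $g=\{g_n\}$ with values in $[0,1]$. It is *normalized* if one can take $\lambda=1$. Its *discrepancy* is
$$Z_n=g_n(X^n,\theta,\Pi_n)-\int g_n(X^n,t,\Pi_n)\,\Pi_n(dt).$$

Every check is a multiple of a normalized one. For powers of two $N<N'$, put
$$L=\log_2(N'/N),\qquad S=S(N,N')=\max_{N\le M<N'}\Big|\sum_{n=N}^M\frac{Z_n}{n}\Big| .$$
The weights $1/n$ add up to at most one on each interval $2^j\le n<2^{j+1}$. Hence $S\le L$.

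The symbol $E$ without a subscript refers to the joint distribution in which a parameter $\vartheta$ is drawn from the prior and the observations are drawn from $p_\vartheta$. Discrepancies are then evaluated at $\theta=\vartheta$.

**Lemma 2.** *Assume (A1) and (B). For every prior, every normalized check and every bounded measurable function $\chi\ge0$ of $X^N$,*
$$E[\chi S^2]\le CL\,E\chi .$$

**Proof.** The argument is McLeish's decomposition into martingales [16]. We may assume $E\chi=1$. Let $\|\cdot\|$ be the $L_2$ norm for the probability measure with density $\chi$. For $m\ge N$, this change of measure does not alter conditional expectations given $X^m$.

For $m\ge n\ge N$, put $G_n=g_n(X^n,\vartheta,\Pi_n)$ and $G_{n,m}=E[G_n\mid X^m]$. Then $Z_n=G_n-G_{n,n}$.

Suppose $m\ge2n$, and compute the estimate $\tilde\theta$ of (B) from $X_{n+1},\dots,X_m$. Given $\vartheta$, it is independent of $\chi$. Since $g_n(X^n,\tilde\theta,\Pi_n)$ is a function of $X^m$,
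$$\|G_n-G_{n,m}\|^2\le n^{2\beta}E[\chi\rho^2(\tilde\theta,\vartheta)]\le b\,(2n/m)^{2\beta}.$$
As $0\le G_n\le1$, it follows that
$$\|G_n-G_{n,m}\|\le C(n/m)^\beta\qquad\text{for all } m\ge n\ge N. \tag{3}$$

For $2^j\le n<2^{j+1}$, put $m_0(n)=n$ and $m_i(n)=2^{i+j}$ for $i\ge1$. Let
$$Y_{i,j}=\sum_{2^j\le n<2^{j+1}}\frac1n\big(G_{n,m_i(n)}-G_{n,m_{i-1}(n)}\big).$$
By (3), $\|Y_{i,j}\|\le C2^{-i\beta}$, and $\sum_{i\ge1}Y_{i,j}$ is the sum of $Z_n/n$ over $2^j\le n<2^{j+1}$.

The variable $Y_{i,j}$ depends on the first $2^{i+j}$ observations and has conditional mean zero given the first $2^{i+j-1}$. For fixed $i$, the $L$ variables $Y_{i,j}$ with $N\le2^j<N'$ are therefore martingale differences. By Doob's inequality, the largest absolute value of their partial sums has norm at most $C2^{-i\beta}L^{1/2}$. Add these bounds over $i$. An incomplete last interval contributes at most one, so $\|S\|\le1+CL^{1/2}$. ∎

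Let $\mathscr M_+$ be the set of priors with full support. If $\pi\in\mathscr M_+$, then every $P_\theta^n$ is absolutely continuous with respect to $\int P_t^n\pi(dt)$, because $t\mapsto P_t^n$ is continuous in variation. The posterior is thus determined almost surely under every $\theta$.

**Lemma 3.** *Assume (A1) and (B), and fix a normalized check. Let $F(\pi,\theta)=E_\theta S$, computed with the posteriors of $\pi$. Then $F$ is continuous on $\mathscr M_+\times\Theta$. If $d_n=n^{1/2}h$, then also*
$$|F(\pi,s)-F(\pi,t)|\le C\big[L^{1/2}+(N')^{1/2}h(s,t)\big]. \tag{4}$$

**Proof.** The variation distance between $P_s^n$ and $P_t^n$ is at most $(2n)^{1/2}h(s,t)$. Together with the Lipschitz property of the check, this shows that the functions $F(\pi,\cdot)$ are equicontinuous. It remains to prove continuity in $\pi$ for fixed $\theta$.

The family is separable, hence dominated. The density $\ell_t$ of $P_t^n$ is a continuous function of $t$ with values in $L_1$. Let $\pi_i\to\pi$ in $\mathscr M_+$. For every continuous $f$ on the compact set $\Theta$,
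$$\int f(t)\ell_t\,\pi_i(dt)\to\int f(t)\ell_t\,\pi(dt)\quad\text{in } L_1 .$$
Divide by the same relation for $f=1$, and let $f$ range over a countable dense set. This shows that the posteriors of $\pi_i$ converge weakly, in $P_\theta$ probability, to the posterior of $\pi$.

By equicontinuity in $t$, the map $\Pi\mapsto g_n(x,\cdot,\Pi)$ is continuous for the supremum norm. So $Z_n$ is a continuous function of the posterior, and bounded convergence gives $F(\pi_i,\theta)\to F(\pi,\theta)$.

For (4), put $v=(N')^{1/2}h(s,t)$ and $M=N'/[(1+v)L]^2$. Then $M^{1/2}h(s,t)\le1/L$. Replacing $Z_n$ by zero for $n>M$ changes $S$ by at most $1+2\log[(1+v)L]$. The resulting statistic is bounded by $L$ and depends on at most $M$ observations. Changing its argument from $s$ to $t$ changes it by at most
$$\sum_{n\le M}n^{-1/2}h(s,t)\le2 .$$
Changing the distribution of the observations from $p_s$ to $p_t$ changes its expectation by at most $L(2M)^{1/2}h(s,t)\le2^{1/2}$. These bounds imply (4). ∎

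## 4. Construction of a prior without exceptional points

With $\chi=1$, Lemma 2 says that $E_\theta S$ is of order $L^{1/2}$ on average over the prior. We shall now choose the prior so that this bound holds at every point and at all scales simultaneously.

We use Glicksberg's form of Kakutani's theorem [8]. A correspondence from a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point if its graph is closed and its values are nonempty and convex.

**Theorem 1.** *Assume (A1) and (A2). Let $L_k\ge6$ be integers, and put $N_0=1$, $N_{k+1}=2^{L_k}N_k$. Let $g^{(1)},g^{(2)},\dots$ be normalized checks, and let $S_k^{(i)}$ be the statistic $S(N_k,N_{k+1})$ for $g^{(i)}$. Then there is a prior with full support such that*
$$\sup_\theta E_\theta S_k^{(i)}\le C\,2^iL_k^{1/2}\qquad\text{for all } i\ge1,\ k\ge0 .$$
*The number $C$ depends only on $A$ and $D$.*

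**Proof.** Put $F_k(\pi,\theta)=\sum_i2^{-i}E_\theta S_k^{(i)}$. The series converges uniformly, so the conclusions of Lemma 3 hold for $F_k$. We must find $\pi$ such that $F_k(\pi,\theta)\le CL_k^{1/2}$ for all $k$ and $\theta$.

*Step 1. A class of priors.* Let $r_k=N_k^{-1/2}$, so that $r_{k+1}\le r_k/8$. Choose an $r_k$-net $V_k$, and define a transition probability from $\Theta$ to $V_k$ by
$$R_k(s,t)=\frac{\exp\{-h(s,t)/r_k\}}{\sum_{t'\in V_k}\exp\{-h(s,t')/r_k\}} .$$
It is continuous in $s$, and its denominator is at least $e^{-1}$.

Let $\mathscr Q$ be the set of arrays $Q=\{Q_{k,t}:k\ge0,\ t\in V_k\}$, where $Q_{k,t}$ is a probability measure on $B(t,r_k)$. With the product of the weak topologies, $\mathscr Q$ is compact and convex.

Fix a point $s_{-1}$. Given $Q$, generate a Markov chain $t_0,s_0,t_1,s_1,\dots$ by drawing $t_k$ from $R_k(s_{k-1},\cdot)$ and then $s_k$ from $Q_{k,t_k}$. Put $\xi_j=h(s_{j-1},t_j)/r_j$. By (1), the conditional expectation of $e^{\xi_j/2}$ given the chain up to $s_{j-1}$ is at most $C$. Since $h(s_{j-1},s_j)\le r_j(1+\xi_j)$, the chain converges almost surely to a point $\vartheta$. Let $\pi_Q$ be the distribution of $\vartheta$.

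Summing the increments gives
$$E[h(s_k,\vartheta)\mid t_k]\le Cr_{k+1}. \tag{5}$$
It also gives
$$\frac{2h(t_k,\vartheta)}{r_k}\le3+\sum_{j>k}\frac{4r_j}{r_k}\cdot\frac{\xi_j}{2},\qquad\text{where}\quad\sum_{j>k}\frac{4r_j}{r_k}\le1 .$$
By convexity of the exponential,
$$E\big[\exp\{2h(t_k,\vartheta)/r_k\}\mid t_k\big]\le C. \tag{6}$$

Let $a_k(t)=P(t_k=t)=ER_k(s_{k-1},t)$. These numbers are positive. By the triangle inequality, whatever $Q$ may be,
$$a_k(t')\le a_k(t)\exp\{h(t,t')/r_k\}\qquad\text{for } t,t'\in V_k. \tag{7}$$

By (6) and the positivity of $a_k$, the measure $\pi_Q$ charges a ball of radius $Cr_k$ about every point of $V_k$. Hence it has full support. The distribution of $s_k$ is $\sum_ta_k(t)Q_{k,t}$, which is continuous in $Q$ by induction on $k$. Since (5) is uniform in $Q$, the map $Q\mapsto\pi_Q$ is continuous.

*Step 2. An inequality in each ball.* We claim that, for every $Q$, every $k$ and every $t\in V_k$,
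$$\int F_k(\pi_Q,s)\,Q_{k,t}(ds)\le CL_k^{1/2}. \tag{8}$$

Given the whole chain, draw the observations from $p_\vartheta$. The joint distribution of $\vartheta$ and the observations is then the one in Lemma 2 for the prior $\pi_Q$. Let $\tilde\theta$ be the estimate of Lemma 1 based on the first $N_k$ observations. By (2) and (6),
$$E\big[\exp\{2h(\tilde\theta,t')/r_k\}\mid t_k=t'\big]\le C\qquad\text{for all } t'\in V_k. \tag{9}$$

Take $\chi=\exp\{-2h(\tilde\theta,t)/r_k\}$. Inequality (9) with $t'=t$ gives
$$E[\chi^{-1}1\{t_k=t\}]\le Ca_k(t).$$
For general $t'$, inequality (9) and the triangle inequality give
$$E[\chi\mid t_k=t']\le C\exp\{-2h(t,t')/r_k\}.$$
Therefore, by (7) and (1),
$$E\chi\le Ca_k(t)\sum_{t'\in V_k}\exp\{-h(t,t')/r_k\}\le Ca_k(t).$$
Lemma 2 and the Cauchy–Schwarz inequality now yield
$$E\big[S_k^{(i)}1\{t_k=t\}\big]\le\Big(E\big[\chi\,(S_k^{(i)})^2\big]\;E\big[\chi^{-1}1\{t_k=t\}\big]\Big)^{1/2}\le CL_k^{1/2}a_k(t).$$
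Divide by $a_k(t)$ and sum over $i$ with weights $2^{-i}$. The result is
$$E[F_k(\pi_Q,\vartheta)\mid t_k=t]\le CL_k^{1/2}.$$
By (4) with $N'=N_{k+1}$, and by (5), replacing $\vartheta$ by $s_k$ changes the left side by at most $CL_k^{1/2}$. Given $t_k=t$, the distribution of $s_k$ is $Q_{k,t}$. This proves (8).

*Step 3. The fixed point.* For $Q\in\mathscr Q$, let $\Gamma(Q)$ be the set of $Q'\in\mathscr Q$ such that, for all $k$ and $t\in V_k$,
$$\int F_k(\pi_Q,s)\,Q'_{k,t}(ds)=\max_{s\in B(t,r_k)}F_k(\pi_Q,s).$$
This set is nonempty and convex. By Lemma 3 and Step 1, both sides are continuous in $(Q,Q')$, so the graph of $\Gamma$ is closed. Hence there is a $Q$ with $Q\in\Gamma(Q)$.

For this $Q$, inequality (8) bounds $F_k(\pi_Q,\cdot)$ on the whole of $B(t,r_k)$. These balls cover $\Theta$, so $\pi_Q$ has the required property. ∎

**Corollary.** *Assume (A1) and (A2), and let a sequence of checks be given.*

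(i) *If $K_N\to\infty$, there is a prior with full support such that $\sup_\theta E_\theta|\operatorname{Av}_NZ_n|\to0$ for each check.*

(ii) *If $K_N=K\ge2$ is constant, there is a prior with full support such that the $i$th check, with Lipschitz constant $\lambda_i\ge1$, satisfies*
$$\sup_N\ \sup_\theta\ E_\theta|\operatorname{Av}_NZ_n|\le C\,2^i\lambda_i(\log K)^{-1/2}.$$

**Proof.** Normalize the checks. Call $[N_k,N_{k+1})$ the $k$th block. The sum of $Z_n/n$ over any subinterval of this block is at most $2S_k^{(i)}$ in absolute value.

For (ii), take $L_k=\max\{6,\lceil\log_2K\rceil\}$. The interval $[N,KN]$ meets at most two blocks, and Theorem 1 gives the result.

For (i), put $L_0=6$. Having defined $L_k$, put $L_{k+1}=L_k+1$ if this number is at most $6+\inf_{N\ge N_{k+1}}\log_2K_N$, and $L_{k+1}=L_k$ otherwise. Then $L_k\uparrow\infty$.

Let $N$ lie in block $k$, and consider the blocks $j$ that meet $[N,K_NN]$. The first has $L_k\le6+\log_2K_N$. The values $L_j$ of the interior blocks add up to at most $\log_2K_N$. The last value exceeds the preceding one by at most one. Thus $\sum_jL_j\le C\log K_N$ for large $N$, and
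$$E_\theta|\operatorname{Av}_NZ_n|\le\frac{C2^i}{\log K_N}\sum_jL_j^{1/2}\le C2^iL_k^{-1/2}.$$
The right side tends to zero. ∎

**Remark 1.** The measures $Q_{k,t}$ may give very unequal masses to neighboring regions. The step $R_{k+1}$ restores (7) before the next scale is reached. The dimensionality restriction then ensures that the event $\{t_k=t\}$ carries a fixed fraction of all the prior mass that $N_k$ observations can confuse with it. This is why the constant in Theorem 1 does not grow with $k$.

## 5. An application to Bayes procedures and credible sets

We first specify a Bayes procedure that depends continuously on the posterior. Let $W$ be a loss. By the Arzelà–Ascoli theorem there are, for each $n$, finitely many actions $a_1,\dots,a_m$ such that every function $W_n(\cdot,a)$ is uniformly within $2^{-n-1}$ of some $W_n(\cdot,a_j)$. Put $w_j(\Pi)=\int W_n(t,a_j)\Pi(dt)$. Let $\hat T_n(\Pi)$ select $a_j$ with probability proportional to
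$$\big[2^{-n-1}+\min_lw_l(\Pi)-w_j(\Pi)\big]^+ .$$
These probabilities are continuous in $\Pi$. Every action that is selected has posterior risk within $2^{-n}$ of the infimum. We write $\hat T_n$ for $\hat T_n(\Pi_n)$.

**Theorem 2.** *Assume (A1) and (A2), and let $K_N\to\infty$. Let there be given countably many pairs $(W,T)$ of a loss and a procedure, and countably many roots. Then there is one prior, with full support and independent of $n$, for which the following statements hold.*

(i) *For each of the pairs,*
$$\sup_\theta E_\theta\Big[\operatorname{Av}_N\big\{W_n(\theta,\hat T_n)-W_n(\theta,T_n)\big\}\Big]^+\to0 .$$

(ii) *For each of the roots, every $\gamma\in(0,1)$ and every $\delta>0$,*
$$\liminf_N\ \inf_\theta\ \operatorname{Av}_NP_\theta\{\psi_n\le q_n(\gamma)+\delta\}\ge\gamma,$$
$$\limsup_N\ \sup_\theta\ \operatorname{Av}_NP_\theta\{\psi_n\le q_n(\gamma)-\delta\}\le\gamma .$$

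(iii) *For every $z>0$,*
$$\limsup_N\ \sup_\theta\ \operatorname{Av}_NE_\theta\Pi_n\{t:n^{1/2}h(t,\theta)>z\}\le C/z .$$

*If instead $K_N=K\ge2$ is constant, there is a prior for which the expectation in (i) is at most $C'(\log K)^{-1/2}$ for all $N$ and $\theta$. Here $C'$ depends only on $A$, $D$, the Lipschitz constant of the loss and the rank of the pair in the list.*

**Proof.** We exhibit countably many checks and apply the Corollary to all of them together.

For (i), take $g_n=W_n(\theta,\hat T_n(\Pi))$ and $g_n'=W_n(\theta,T_n(x))$, with discrepancies $Z_n$ and $Z_n'$. The posterior mean of $g_n$ exceeds that of $g_n'$ by at most $2^{-n}$. Therefore
$$W_n(\theta,\hat T_n)-W_n(\theta,T_n)\le Z_n-Z_n'+2^{-n}. \tag{10}$$
This gives (i). Since $\operatorname{Av}_N2^{-n}\le1/\log K$, part (ii) of the Corollary, applied to these checks alone, gives the last assertion.

For (ii), it is enough to consider rational $\delta\le1$. Let $\varphi$ equal one on $(-\infty,0]$, equal zero on $[1,\infty)$, and be linear in between. For rationals $0<u<v<1$, put
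$$\bar q_n=\frac1{v-u}\int_u^vq_n(y)\,dy,\qquad g_n=\varphi\Big(\frac{\psi_n-\bar q_n}{\delta}\Big),\qquad g_n'=\varphi\Big(1+\frac{\psi_n-\bar q_n}{\delta}\Big).$$
When $\Pi$ converges weakly, the function $\psi_n(x,\cdot,\Pi)$ converges uniformly. Its distribution under $\Pi$ then converges weakly, so its quantile function converges boundedly and almost everywhere. Hence $\bar q_n$ is continuous in $\Pi$, and $g$ and $g'$ are checks.

If $v\le\gamma$, then $q_n(u)\le\bar q_n\le q_n(\gamma)$. The posterior mean of $g_n$ is at least $u$, and
$$1\{\psi_n\le q_n(\gamma)+\delta\}\ge g_n\ge u+Z_n. \tag{11}$$
If $\gamma\le u$, then $q_n(\gamma)\le\bar q_n\le q_n(v)$. The posterior mean of $g_n'$ is at most $v$, and
$$1\{\psi_n\le q_n(\gamma)-\delta\}\le g_n'\le v+Z_n'. \tag{12}$$
Take averages, expectations and limits, and then let $u$ and $v$ tend to $\gamma$. This gives (ii).

For (iii), take $g_n=\min\{1,d_n(\theta,\tilde\theta_n)/m\}$ for each integer $m\ge1$. By (2), $E_\theta g_n\le C/m$. If $d_n(t,\theta)>2m$, then $g_n$ equals one at $t$ or at $\theta$. Therefore
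$$\Pi_n\{t:d_n(t,\theta)>2m\}\le2g_n-Z_n,$$
and (iii) follows. ∎

By Propositions 1 and 2, neither (i) nor (ii) holds in general for bounded $K_N$. By Proposition 1, the order $(\log K)^{-1/2}$ cannot be improved, even by procedures that are not Bayes.

To give examples, let $\Theta$ be any compact subset of $R^l$ on which
$$c_1|s-t|^\alpha\le h^2(s,t)\le c_2|s-t|^\alpha$$
for some $c_1,c_2>0$ and $0<\alpha\le2$. Then (A1) and (A2) hold with $D=2l/\alpha$. This covers normal means subject to arbitrary compact constraints, for which $\alpha=2$, and uniform distributions, for which $\alpha=1$. It also covers the translation families with a pole that motivated [14].

In these families $w(n^{1/\alpha}(a-\theta))$ is a loss for every Lipschitz function $w$ with values in $[0,1]$. Likewise $n^{1/\alpha}f(\theta)$ is a root for every function $f$ that is Lipschitz for the Euclidean distance. The function $f$ need not be differentiable, and boundary points require no separate treatment.

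**Remark 2.** Take for $T_n$ a procedure that is minimax to within $1/n$. By (i), the Bayes procedures of one fixed prior have averaged risk at most the averaged minimax risk plus $o(1)$, uniformly in $\theta$. The list may at the same time contain procedures that are superefficient at countably many points.

**Remark 3.** The two inequalities in (ii) show that the interval $[q_n(\gamma_1)-\delta,\ q_n(\gamma_2)+\delta]$ has averaged coverage at least $\gamma_2-\gamma_1-o(1)$, uniformly in $\theta$.

**Remark 4.** The prior depends on the given lists and on $K_N$. The proof shows that it exists but does not give a practical way to compute it.

## 6. Prescribed priors and maximum probability estimates

We now use the longer average
$$\bar Z_N=\frac1{\log N}\sum_{n\le N}\frac{Z_n}{n}.$$
For this average the dimensionality restriction can be replaced by (B). That assumption holds with $\rho=h$ and $\beta=1/(2+r)$ when the logarithm of the $\varepsilon$-covering number of $\Theta$ is $O(\varepsilon^{-r})$; see [2]. It also holds with $\rho(s,t)=|f(s)-f(t)|$ when $f$ is a continuous functional that can be estimated with mean square error $O(n^{-2\beta})$, uniformly in $\theta$.

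**Theorem 3.** *Assume (A1) and (B), and take $d_n=n^\beta\rho$.*

(i) *For every prior $\mu$ and every check, $\bar Z_N\to0$ almost surely under $P_\theta$, for $\mu$-almost every $\theta$.*

(ii) *Let $\mu$ have full support, let $0<\varepsilon<1$, and let countably many checks be given. There is a $\nu\in\mathscr M$ such that, for the prior $(1-\varepsilon)\mu+\varepsilon\nu$ and each of the checks,*
$$\lim_{N\to\infty}\ \sup_\theta\ E_\theta\sup_{M\ge N}|\bar Z_M|=0 .$$
*In particular, $\bar Z_N\to0$ almost surely under every $P_\theta$.*

**Proof.** Normalize the checks and put $U_k=S(1,2^{2^k})$ for $k\ge1$. By Lemma 2, $EU_k\le C2^{k/2}$ for every prior. Also,
$$|\bar Z_M|\le3\cdot2^{-k}U_k\qquad\text{for } 2^{2^{k-1}}\le M<2^{2^k}. \tag{13}$$
Since $\sum_k2^{-k}EU_k<\infty$, statement (i) follows.

For (ii), let $U_k^{(i)}$ refer to the $i$th check and to the prior $\pi=(1-\varepsilon)\mu+\varepsilon\nu$. Put
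$$H_m(\nu,\theta)=\sum_{i,k\le m}2^{-i-3k/4}E_\theta U_k^{(i)} .$$
By Lemma 3 this function is continuous on $\mathscr M\times\Theta$. Since $\nu\le\pi/\varepsilon$, we have $\int H_m(\nu,\theta)\nu(d\theta)\le C/\varepsilon$ for all $m$ and $\nu$.

The fixed point theorem gives a $\nu$ carried by the maximizers of $H_m(\nu,\cdot)$. The compact sets $\{\nu:\max_\theta H_m(\nu,\theta)\le C/\varepsilon\}$ are therefore nonempty, and they decrease with $m$. For $\nu$ in their intersection,
$$E_\theta U_k^{(i)}\le C\varepsilon^{-1}2^{i+3k/4}\qquad\text{for all } i,k,\theta .$$
The conclusion follows by summing (13) over $k$. ∎

Inequalities (10)–(12) remain valid for $d_n=n^\beta\rho$. Thus, under (A1) and (B), any prior with full support can be changed by an arbitrarily small amount so that, for countably many prescribed pairs $(W,T)$, at every $\theta$ and almost surely,
$$\limsup_N\frac1{\log N}\sum_{n\le N}\frac1n\big[W_n(\theta,\hat T_n)-W_n(\theta,T_n)\big]\le0. \tag{14}$$
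In the same way, the credible sets for countably many roots, enlarged by any $\delta>0$, cover $\theta$ on a set of sample sizes of lower logarithmic density at least $\gamma$. This may be compared with Freedman's examples of failure of coverage in infinite dimension [7]. We do not know whether (A1) and (B) alone allow the arbitrarily short averages of Theorem 2.

If the prior is left unchanged, (14) holds for almost every $\theta$, for any competitor. In that case any measurable choice of Bayes procedure may be used, since it is a function of the observations alone. This is a form of Le Cam's theorem on superefficiency [13] that applies to the realized losses and requires no limit experiment. For evenly spread priors one can say more about the exceptional set.

(C) There are positive numbers $c_1,c_2,D$ such that $c_1r^D\le\mu(B(t,r))\le c_2r^D$ for all $t\in\Theta$ and $0<r\le1$.

By a comparison of volumes, (C) implies (A2), and $(\Theta,h)$ has Hausdorff dimension $D$. In the examples of Section 5, the uniform prior on a cube satisfies (C).

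**Theorem 4.** *Assume (A1) and (C), take $d_n=n^{1/2}h$, and use the prior $\mu$. For every $\delta>0$ there is an $\eta>0$ such that, for every normalized check, the set*
$$\Theta_\delta=\{\theta:\limsup_NE_\theta|\bar Z_N|>\delta\}$$
*has Hausdorff dimension at most $D-\eta$ for the distance $h$.*

**Proof.** The counting argument is of the kind used for mean porous sets [12]. Let $L$ be a large integer; the constants $C$ below do not depend on it. Put
$$N_k=2^{kL},\qquad r_k=N_k^{-1/2},\qquad m=2^{LD/2},\qquad\delta'=\delta/4 .$$
Let $V_k$ be an $r_k$-net, and let $F_k(\theta)=E_\theta S(N_k,N_{k+1})$.

For $t\in V_k$, define $\chi$ as in Step 2 of the proof of Theorem 1. By (2) and (C), both $E\chi$ and $E[\chi^{-1}1\{h(\vartheta,t)\le3r_k\}]$ are at most $Cr_k^D$. Lemma 2 and the Cauchy–Schwarz inequality give
$$\int_{B(t,3r_k)}F_k\,d\mu\le CL^{1/2}r_k^D. \tag{15}$$

Call $t'\in V_{k+1}$ a *successor* of $t$ if $h(t,t')\le2r_k$. Call it *bad* if $F_k>\delta'L$ somewhere in $B(t',r_{k+1})$. For large $L$, inequality (4) shows that $F_k\ge\delta'L/2$ throughout such a ball. The balls of radius $r_{k+1}/2$ about the successors are disjoint and lie in $B(t,3r_k)$. By (C) and (15), the point $t$ has at most $Cm$ successors, and at most $Cm/(\delta'L^{1/2})$ of them are bad.

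Consequently, the number of chains of successors $t_0,\dots,t_k$ with at least $\delta'k$ bad members is at most
$$C\,2^k(Cm)^k(\delta'L^{1/2})^{-\delta'k}.$$
Fix $L$ so large that this is at most $C(m/2)^k$, and that $2/L<D$.

If $\theta\in\Theta_\delta$, then $\sum_{j<k}F_j(\theta)>\delta kL/2$ for infinitely many $k$. Since $F_j\le L$, at least $\delta'k$ of the terms then exceed $\delta'L$. Points $t_j\in V_j$ within $r_j$ of $\theta$ form one of the chains just counted. So, for infinitely many $k$, the point $\theta$ lies in one of at most $C(m/2)^k$ specified balls of radius $r_k$. The series $\sum_k(m/2)^kr_k^s$ converges for $s>D-2/L$. Hence one can take $\eta=2/L$. ∎

By (10), the points at which a competitor reduces the logarithmically averaged risk of the Bayes procedure by a fixed amount therefore have dimension less than $D$. The deficit in dimension is bounded below independently of the competitor.

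Finally, consider the maximum probability estimates of Weiss and Wolfowitz [22], whose rate of convergence was obtained in [14]. Assume (A1) and (A2), fix a prior $\mu$ and a number $\tau>0$, and let $\hat\theta_n$ be a measurable estimate that maximizes $\Pi_n(B(a,\tau n^{-1/2}))$ over $a\in\Theta$ to within $2^{-n}$. For any estimates $T_n$ and any $\delta>0$, use the checks
$$g_n=\varphi\Big(\frac{d_n(\theta,\hat\theta_n)-\tau}{\delta}\Big),\qquad g_n'=\varphi\Big(1+\frac{d_n(\theta,T_n)-\tau}{\delta}\Big).$$
The posterior mean of $g_n'$ exceeds that of $g_n$ by at most $2^{-n}$, so that
$$1\{d_n(T_n,\theta)\le\tau-\delta\}-1\{d_n(\hat\theta_n,\theta)\le\tau+\delta\}\le Z_n'-Z_n+2^{-n}.$$
By Theorem 3(i), the logarithmic average of the left side has upper limit at most zero, almost surely, for $\mu$-almost every $\theta$. In this averaged sense, and up to the margin $\delta$, maximum probability estimates are efficient against every competitor, with no assumption that the distributions of either sequence converge.
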